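# The Price of Omitting Parent Links in Affine Framework Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine formation in $\mathbb R^d$ can be grown by attaching each new agent to $d+1$ parents and adding a rank-one term to the stress matrix. This update also puts weights on pairs of parents, which must then be linked. We show how costly it can be to omit these links. We fix $d\ge2$ and consider symmetric stresses on $n$ agents with prescribed parents and bounded local barycentric coordinates. There are frameworks on which the rank-one rule gives the follower block a bounded condition number, while every design with at most $\delta n/\log n$ extra links has condition number at least $2^{\delta n}$, for a constant $\delta>0$. The order $n/\log n$ is optimal. With any $o(n)$ extra links, the worst case is still $2^{n^{1-o(1)}}$. These bounds come from a two-way reduction to depth-robust graphs and a distributed linear-time weight assignment. In the plane, an exponential lower bound also holds when the links are all pairs of agents within perception distance.

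## I. Introduction

Affine formation control steers a group of agents through affine images of a nominal shape by moving only $d+1$ leaders [2], [3]. It requires a positive semidefinite stress matrix of maximum rank on the communication graph. When the gain is bounded, the condition number of this matrix determines the convergence time.

One way to obtain such a matrix is to grow the framework vertex by vertex [5]. Li, Chen, Wang, Li and Shen [1] give a distributed version, in which a new agent chooses $d+1$ parents and contributes a rank-one stress. Their Theorem 1 describes the planar step as the addition of three edges. However, the update is nonzero on all six pairs of the four agents involved. Nonadjacent parents must therefore, in general, be linked as well.

These parent links are unnecessary for stability. Alfakih, Taheri and Ye [4] proved that, in general position, the graph without them already carries a suitable stress. Their algorithm is centralized, uses $O(n^3)$ operations, and comes with no bound on the condition number. One may thus hope to improve [1] by dropping most parent links and choosing the weights more carefully.

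Optimization methods select links and weights for fast convergence [6], [7], and [7] also bounds the convergence rate of stresses assembled from clusters. Javanmard and Montanari [8] estimate the spectrum of a clique-based stress on random geometric graphs. To our knowledge, no earlier work bounds the number of links that must be added to a grown framework before it has a well-conditioned stress.

This paper gives such bounds for symmetric stresses in fixed dimension $d\ge2$, with prescribed parents and bounded local barycentric coordinates. The contributions are as follows.

1. We construct frameworks on which the rule of [1], which uses $O(n)$ parent links, has condition number $O(1)$. With only $\delta n/\log n$ extra links, placed anywhere, every stress has exponential condition number. Polynomial conditioning can require linearly many extra links, so the link count of [1] is optimal up to a constant factor.
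2. We give a distributed $O(n)$ algorithm that uses no parent links. It yields matching upper bounds and identifies the worst-case trade-off with the extremal function of depth-robust graphs.
3. We give a planar formation whose entire perception graph admits only exponentially ill-conditioned stresses. With twice the perception distance, the rule of [1] achieves $O(n^4)$.

The combinatorial results on depth reduction are due to Valiant [9], Schnitger [10], and Alwen, Blocki and Pietrzak [11]. The new step is their connection with stresses.

Section II formulates the problems, and Section III proves the trade-off. Section IV treats limited perception, and Section V concludes.

**Notation:** PSD means positive semidefinite, $\mathbf e_i$ is a standard basis vector, and logarithms are to base 2. Constants may depend on $d$.

## II. Problem Formulation

### A. Affine Formation

A framework $(\mathcal G,p)$ is a graph on $n$ vertices with positions $p_i\in\mathbb R^d$. It is in *general position* if every $d+1$ positions are affinely independent. There are $d+1$ affinely independent leaders, and the other vertices are followers.

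A *stress matrix* is a symmetric matrix $\Omega$ that vanishes on pairs of distinct nonadjacent vertices and satisfies

$$\sum_j\Omega_{ij}\,u(p_j)=0\quad\text{for every vertex $i$ and every affine }u:\mathbb R^d\to\mathbb R.\tag{1}$$

It is *admissible* if it is PSD of rank $n-d-1$. Subscripts $l$ and $f$ denote leader and follower blocks. Let the rows of $W$ be the barycentric coordinates of the followers with respect to the leaders, and put $Z=[-W\ \ I]$. The next lemma is standard; compare [3], [4].

**Lemma 1.** Every stress matrix equals $Z^T\Omega_{ff}Z$, and it is admissible if and only if $\Omega_{ff}\succ0$. If the leaders are pairwise adjacent, then any follower rows that satisfy (1), respect the graph and have a symmetric follower block extend to a stress matrix.

*Proof.* For follower rows, (1) says $\Omega_{fl}=-\Omega_{ff}W$. Given this and symmetry, the leader rows say $\Omega_{ll}=W^T\Omega_{ff}W$. Finally, $Z$ has full row rank. ∎

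With stationary leaders and the usual control law, each coordinate of the follower error obeys $\dot\xi=-\Omega_{ff}\xi$. If the gain is normalized by $\lambda_{\max}(\Omega_{ff})=1$, the slowest time constant is the *condition number*

$$\kappa(\Omega)=\lambda_{\max}(\Omega_{ff})/\lambda_{\min}(\Omega_{ff}).$$

**Definition 1.** A *lateration framework* is a framework in general position with an ordering of its vertices. The leaders come first and are pairwise adjacent. Each follower $v$ has exactly $d+1$ earlier neighbors, its *parents* $\mathcal P_v$. Its later neighbors are its *children* $\mathcal C_v$. The *depth* is the largest number of followers in a sequence in which each is a parent of the next.

Let $\beta^v_j$, $j\in\mathcal P_v$, be the barycentric coordinate functions of the parents of $v$. Put

$$\Lambda_v=\max_{w\in\{v\}\cup\mathcal C_v}\ \sum_{j\in\mathcal P_v}|\beta_j^v(p_w)|.$$

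The *distortion* of the framework is $\max_v\Lambda_v$. It is bounded, for example, when edges have bounded length and parent simplices have inradius bounded below.

With unit scaling parameters and the normalization below, the rule of [1] produces the *rank-one stress*

$$\Omega^\circ=\sum_{v\text{ follower}}\phi_v\phi_v^T,\qquad \phi_v=\mathbf e_v-\sum_{j\in\mathcal P_v}\beta^v_j(p_v)\,\mathbf e_j.\tag{2}$$

It is supported on $\mathcal G$ together with at most $\binom{d+1}2n$ parent links. Its follower block is $B^TB$, where the rows of the unit triangular matrix $B$ are the follower parts of the $\phi_v$.

### B. Problem Statement

Let $\kappa_k(\mathcal G,p)$ be the infimum of $\kappa(\Omega)$ over all admissible stresses on all graphs obtained by adding at most $k$ links to $\mathcal G$. The added links may join any vertices.

**Problem 1 (Link Budget).** Fix $\Lambda\ge22$. Determine the growth of $K(n,k)$, the supremum of $\kappa_k(\mathcal G,p)$ over $n$-vertex lateration frameworks of distortion at most $\Lambda$.

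**Problem 2 (Limited Perception).** Suppose that the links are all pairs within perception distance, and that they contain a spanning lateration framework of bounded distortion. Must some admissible stress have polynomial condition number?

A directed acyclic graph (DAG) is *$(r,L)$-depth-robust* if deleting any set of at most $r$ nodes leaves a directed path with $L$ nodes. Call a DAG *binary* if all indegrees and outdegrees are at most two. Let $\Delta(N,r)$ be the largest $L$ for which some binary DAG with at most $N$ nodes is $(r,L)$-depth-robust.

**Lemma 2** ([10], [11]; see also [12, Secs. 1 and 3.2]). For all large $N$, there are DAGs with at most $N$ nodes and indegree bounded independently of $N$ that are

- (a) $(\delta N/\log N,\ \delta N)$-depth-robust, for an absolute constant $\delta>0$ [11];
- (b) $(\delta_\varepsilon N,\ N^{1-\varepsilon})$-depth-robust, for any fixed $\varepsilon\in(0,1)$ and some $\delta_\varepsilon>0$ [10].

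We also use a standard degree reduction.

**Lemma 3.** For every DAG $H$ with $N$ nodes and $M$ arcs, there is a binary DAG with at most $N+2M$ nodes that is $(r,L)$-depth-robust whenever $H$ is.

*Proof.* Replace each nonisolated node by a directed path with one node per incident arc, placing the incoming arcs first. A deletion of $r$ new nodes affects at most $r$ old nodes. Any path of $H$ that avoids those old nodes lifts to a surviving path that is at least as long. ∎

## III. Conditioning of Affine Frameworks Under a Link Budget

### A. Lower Bound

We encode an arbitrary binary DAG so that stresses must grow along its arcs, while the recursion underlying (2) remains stable.

**Theorem 1.** For each $d\ge2$ there are $\eta,C>0$ with the following property. Let $D$ be a binary DAG with $N$ nodes, and let $n\ge9N+d+1$. There are an $n$-vertex graph $\mathcal G$ and a configuration $p^0$ such that every $p$ in general position with $\max_i\|p_i-p_i^0\|\le\eta$ gives a lateration framework satisfying:

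- (i) the distortion is at most $22$, and each follower has degree at most $d+4$;
- (ii) $\kappa(\Omega^\circ)\le C$;
- (iii) if $D$ is $(2k,L)$-depth-robust, then $\kappa_k(\mathcal G,p)\ge2^{2L-3}$.

The radius $\eta$ is independent of $n$, so the result does not depend on finely tuned positions.

**Construction.** Write $(X,Y)$ for points in the first coordinate plane of $\mathbb R^d$. Place three leaders at $(-4,-2)$, $(4,-2)$ and $(0,10)$. Place the other $d-2$ leaders at $\mathbf e_3,\dots,\mathbf e_d$. An *anchor* is a follower whose parents are the leaders.

Give each arc $e$ of $D$ a sign $\sigma_e=\pm1$, with different signs on arcs entering the same node. For each node $x$, create the *core*

$$S_x=\{a_x,b_x\}\cup\{c_e:\ e\text{ leaves }x\}.$$

Each core vertex has as parents the last $d-2$ leaders and the three vertices listed below.

| Vertex | Position in $p^0$ | Three parents | Barycentric coordinates |
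|---|---|---|---|
| $a_x$ | $(0,1)$ | an anchor at $(0,\frac1{10})$; inputs at $(1,0)$ and $(-1,0)$ | $10,\ -\frac92,\ -\frac92$ |
| $b_x$ | $(0,-1)$ | $a_x$; anchors at $(1,2)$ and $(-1,2)$ | $3,\ -1,\ -1$ |
| $c_e$ | $(\sigma_e,0)$ | $a_x$; $b_x$; an anchor at $(-\sigma_e,4)$ | $3,\ -1,\ -1$ |

The input of $a_x$ at $(\sigma,0)$ is $c_e$ if an arc $e$ of sign $\sigma$ enters $x$. Otherwise it is an anchor. All these anchors are distinct vertices, each with one child.

Each node accounts for $a_x$, $b_x$, three anchors, and at most two vertices per input. This gives at most $9N$ followers. Add childless anchors at the origin to reach $n$ vertices. Order the anchors first and then the cores, following a topological order of $D$. Many vertices coincide in $p^0$, and the perturbation $p$ separates them.

For a stress $\Omega$, put $T_x=\sum_{i\in S_x}\Omega_{ii}$. The next lemma pairs the equilibrium equations with suitable test functions. This form of duality is familiar in rigidity theory, for instance in [13]. Here it gives a one-way inequality that uses only the rows of a single core.

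**Lemma 4 (Amplification).** Let $\eta$ be sufficiently small, and let $\Omega$ be a PSD stress on a supergraph of $\mathcal G$. If $x\to y$ is an arc of $D$ and no added link meets $S_y$, then $T_x\ge4T_y$.

*Proof.* Let the arc have sign $\tau$, and let $j\in S_x$ be the corresponding input of $a=a_y$. Write $b=b_y$. Let $c$ range over the at most two other vertices of $S_y$, and let $\sigma$ be the sign of the arc of $c$. At $p^0$, consider the following affine functions, extended to vanish at $\mathbf e_3,\dots,\mathbf e_d$.

| Function | at $a$ | at $b$ | at $c$ |
|---|---|---|---|
| $u_a=Y-(\tau X+1)/10$ | $0.9$ | $-1.1$ | $0$ or $-0.2$ |
| $u_b=2-Y$ | $1$ | $3$ | $2$ |
| $u_c=3\sigma X+Y-1$ | $0$ | $-2$ | $2$ |

Also $u_a(p^0_j)=-0.2$.

Apart from the edge $aj$, each $i\in S_y$ has exactly $d$ neighbors outside $S_y$. They are the last $d-2$ leaders and two vertices at the following positions:

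- for $a$, at $(0,\frac1{10})$ and $(-\tau,0)$;
- for $b$, at $(1,2)$ and $(-1,2)$;
- for $c$, at $(-\sigma,4)$ and $(0,1)$, the latter being its child.

In each case, these $d$ points together with $p_i^0$ are affinely independent, and $u_i$ vanishes at the $d$ points.

For the configuration $p$, redefine $u_i$ to vanish at the same $d$ neighbors and to keep its tabulated value at $i$. This function depends continuously on the positions, and there are finitely many local patterns. Hence one choice of $\eta$, independent of $D$, changes every value listed above by at most $0.01$.

Apply (1) to row $i$ with the function $u_i$, and sum over $i\in S_y$:

$$\sum_{i\in S_y}u_i(p_i)\Omega_{ii}+\sum_{ii'\text{ edge in }S_y}\big(u_i(p_{i'})+u_{i'}(p_i)\big)\Omega_{ii'}=-u_a(p_j)\Omega_{aj}.\tag{3}$$

The coefficients of the edges $ab$, $ac$ and $bc$ have absolute values at most $0.12$, $0.22$ and $0.02$, respectively. Since $\Omega$ is PSD,

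$$|\Omega_{ii'}|\le\sqrt{\Omega_{ii}\Omega_{i'i'}}\le\tfrac12(\Omega_{ii}+\Omega_{i'i'}).$$

The left side of (3) is therefore at least

$$0.62\,\Omega_{aa}+2.92\,\Omega_{bb}+1.88\sum_c\Omega_{cc}\ \ge\ \tfrac12T_y.$$

The right side is at most $0.21\sqrt{\Omega_{aa}\Omega_{jj}}\le\frac14\sqrt{T_yT_x}$. Thus $T_x\ge4T_y$. ∎

*Proof of Theorem 1.* Parts (i) and (ii) are verified in Appendix A. For (iii), add any $k$ links and take any admissible stress. The links meet at most $2k$ cores, so $D$ has a path $x_1\to\dots\to x_L$ of untouched cores. Each core has between two and four followers. Lemma 4 gives

$$4\lambda_{\max}(\Omega_{ff})\ge T_{x_1}\ge4^{L-1}T_{x_L}\ge2\cdot4^{L-1}\lambda_{\min}(\Omega_{ff}).$$

Hence $\kappa(\Omega)\ge2^{2L-3}$. ∎

**Remark 1.** The same proof allows any number of temporary vertices, as used in [1], provided at most $2k$ cores receive new neighbors.

It also covers piecewise continuous PSD stresses $\Omega(t)$ on a fixed augmented graph, with $\Omega_{ff}(t)\preceq I$. For $v=a_{x_L}$ we have $\Omega_{vv}(t)\le4^{2-L}$ at all times. Starting from $\xi(0)=\mathbf e_v$,

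$$\int_0^\infty\xi^T\Omega_{ff}\xi\,dt\le\tfrac12,\qquad |\dot\xi_v|^2\le\Omega_{vv}\,\xi^T\Omega_{ff}\xi.$$

By Cauchy–Schwarz, $|\xi_v(t)-1|^2\le4^{2-L}t/2$. Halving the error therefore takes time exponential in $L$.

### B. Construction Without Parent Links

We next show that the cost is at most exponential in the depth. As in [4], the vertices are processed in reverse order. Instead of correcting a dense matrix, we prescribe the diagonal and solve one local equilibrium equation at each follower.

**Algorithm 1.** Given $\Lambda\ge1$, each follower $v$ does the following.

1. Receive $t_w$ and $\Omega_{wv}$ from each child $w$.
2. Set $\Omega_{vv}=t_v:=1+64\Lambda^2\sum_{w\in\mathcal C_v}t_w$.
3. For each parent $j$, set
$$\Omega_{vj}=\Omega_{jv}=-t_v\beta^v_j(p_v)-\sum_{w\in\mathcal C_v}\Omega_{wv}\beta^v_j(p_w),$$
and send $t_v$ and $\Omega_{vj}$ to $j$.

Each follower uses only the relative nominal positions of its neighbors. The total number of arithmetic operations is $O(n)$.

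**Theorem 2.** Let $(\mathcal G,p)$ be a lateration framework of depth $h$. Suppose $\Lambda_v\le\Lambda$ for every follower that has a follower parent. Then Algorithm 1 computes the follower rows of an admissible stress on $\mathcal G$ with

$$\kappa(\Omega)\le3n\big(64(d+1)\Lambda^2\big)^h.$$

*Proof.* Step 3 is (1) for row $v$ and $u=\beta^v_j$. These functions span all affine functions, so Lemma 1 extends the rows to a stress matrix.

Put $R_v=\sum_{j\in\mathcal P_v}|\Omega_{vj}|$. For followers with a follower parent, reverse induction gives $R_v\le2\Lambda t_v$, because

$$R_v\le\Lambda\Big(t_v+\sum_{w\in\mathcal C_v}R_w\Big)\le\Lambda\Big(t_v+2\Lambda\sum_{w\in\mathcal C_v}t_w\Big)\le2\Lambda t_v.$$

For a follower vector $z$, the off-diagonal part of $z^T\Omega_{ff}z$ has absolute value at most

$$\sum_v\sum_{w\in\mathcal C_v}|\Omega_{wv}|\Big(\frac{z_w^2}{8\Lambda}+8\Lambda z_v^2\Big)\le\frac14\sum_wt_wz_w^2+16\Lambda^2\sum_vz_v^2\sum_{w\in\mathcal C_v}t_w\le\frac12\sum_vt_vz_v^2.$$

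All sums here run over followers. Consequently,

$$\tfrac12\operatorname{diag}(t)\preceq\Omega_{ff}\preceq\tfrac32\operatorname{diag}(t).\tag{4}$$

Since $t_v\ge1$, the stress is admissible and $\kappa(\Omega)\le3\max_vt_v$.

By Step 2, $t_v$ is the sum of $(64\Lambda^2)^s$ over all parent-to-child paths starting at $v$, where $s<h$ is the number of arcs. Counting backward from the last vertex, there are at most $n(d+1)^s$ paths with $s$ arcs. Summing over $s$ proves the bound. ∎

**Remark 2.** Symmetry of the closed loop is essential to our lower bounds. If follower $v$ applies a private gain $1/t_v$, then (4) places the eigenvalues of the resulting nonsymmetric matrix in $[\frac12,\frac32]$.

### C. The Trade-Off

Combining the two constructions answers Problem 1.

**Theorem 3.** Fix $d\ge2$ and $\Lambda\ge22$. There are $C,\delta>0$, depending only on $d$ and $\Lambda$, such that the following hold for all large $n$.

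(a) For every integer $k\ge0$,

$$2\Delta\Big(\Big\lfloor\frac{n-d-1}9\Big\rfloor,\,2k\Big)-3\ \le\ \log K(n,k)\ \le\ C\Delta\Big((2d+3)n,\,\Big\lfloor\frac k{d+1}\Big\rfloor\Big)+C\log n.$$

(b) If $k\le\delta n/\log n$, then $\log K(n,k)\ge\delta n$.

(c) For each $\varepsilon\in(0,1)$ there is $\delta_\varepsilon>0$ such that $\log K(n,k)\ge n^{1-\varepsilon}$ whenever $k\le\delta_\varepsilon n$ and $n$ is large in terms of $\varepsilon$.

(d) If $\theta=k/((d+1)^2n)\le1$, then $\log K(n,k)\le Cn^{1-\theta}+\log(3n)$.

All the lower bounds are attained by frameworks with $\kappa(\Omega^\circ)\le C$.

*Proof.* The lower bound in (a) is Theorem 1. Parts (b) and (c) follow from it and Lemmas 2 and 3. For (c), apply Lemma 2(b) with $\varepsilon/2$ to absorb constant factors.

For the upper bounds, let $H$ be the DAG of parent-to-child arcs between followers. It has at most $(d+1)n$ arcs. Given a set $U$ of followers, replace the parents of each vertex of $U$ by the leaders. This needs at most $(d+1)|U|$ extra links, and discarded edges receive weight zero. In $H$, it removes all arcs entering $U$.

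Every follower that still has a follower parent keeps its parents and gains no children. Theorem 2 therefore applies with the same $\Lambda$. If $(d+1)|U|\le k$ and the new depth is $h_U$, then

$$\log\kappa_k(\mathcal G,p)\le h_U\log\big(64(d+1)\Lambda^2\big)+\log(3n).\tag{5}$$

For (a), let $r=\lfloor k/(d+1)\rfloor$. By Lemma 3 and the definition of $\Delta$, there is a set $U$ of at most $r$ followers such that every path in $H-U$ has at most $\Delta((2d+3)n,r)$ nodes. After the replacement, only the first vertex of a path can lie in $U$. Thus $h_U\le\Delta((2d+3)n,r)+1$, and (5) applies.

For (d), we use Valiant's argument [9]. Number the followers in order with $\ell=\lceil\log n\rceil$ bits. Classify each arc by the most significant bit at which its ends differ. The $q=\lfloor\theta\ell\rfloor$ smallest classes contain at most $\theta(d+1)n$ arcs in total. Let $U$ consist of the child ends of these arcs, so that $(d+1)|U|\le k$.

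Delete the corresponding $q$ bits from all numbers. The shortened numbers still increase strictly along every remaining arc. Hence $h_U\le2^{\ell-q}\le4n^{1-\theta}$, and (5) proves (d). ∎

Theorem 3 gives two thresholds. First, $K(n,k)=2^{\Theta(n)}$ for $k\le\delta n/\log n$, whereas $K(n,k)=2^{o(n)}$ when $k\log n/n\to\infty$. Second,

$$\log K(n,k)=n^{1-o(1)}\quad\text{if and only if}\quad k=o(n).$$

## IV. Extension to Limited Perception in 2D

In Theorem 1 the agents form clusters and the leaders have many neighbors. We now show that an exponential cost also occurs for separated agents that may use every link within range. This answers Problem 2 in the negative.

**Theorem 4.** For each $m\ge2$ there is a planar configuration of $n=15m+33$ agents in general position, pairwise at least $0.8$ apart, with the following properties. Its perception graph joins all pairs at distance at most $3.4$.

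- (i) Every admissible stress on the perception graph satisfies $\kappa(\Omega)\ge\frac1{98}\left(\frac{15}{14}\right)^{m-2}$.
- (ii) The perception graph contains a spanning lateration framework of bounded distortion. Its rank-one stress uses links of length at most $6.8$ and satisfies $\kappa(\Omega^\circ)=O(n^4)$.

By (ii) and Theorem 2, admissible stresses on the perception graph do exist.

**Construction.** The formation is a zigzag chain inside a U-shaped wall. Start with the following integer points.

- *Chain:* for $0\le t\le m$, put $v_t=(3t,1)$ if $t$ is even and $v_t=(3t,0)$ if $t$ is odd.
- *Supports:* for $1\le t\le m$, give $v_t$ two supports. They are $(3t,-2)$ and $(3t+1,4)$ for even $t$, and $(3t,3)$ and $(3t+1,-3)$ for odd $t$.
- *Wall:* take the integer points of $[-2,3m+1]\times\{-5,-4,5,6\}$ and of $\{-2,-1\}\times[-5,6]$.

The leaders are three corners of the unit square at one end of the wall. Move each point by at most a small absolute constant $\eta\le0.1$ to obtain general position. Distances between integer points are at most $\sqrt{10}$ or at least $\sqrt{13}$, so the perception graph is unchanged.

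*Proof of Theorem 4.* Part (ii) is verified in Appendix B. For (i), fix $t\ge1$. Use coordinates centered at $v_t$, with the vertical axis reversed if $t$ is odd. Before perturbation, the previous and next chain vertices are at $(-3,-1)$ and $(3,-1)$, and the supports are at $(0,-3)$ and $(1,3)$.

These are the only neighbors of $v_t$. Indeed, the wall is at distance at least $4$, and each support is at distance at least $\sqrt{13}$ from all chain vertices but its own.

Let $u_t$ be the affine function that equals $1$ at $v_t$ and vanishes at its supports. Before perturbation, $u_t=1-2X+Y/3$. Its values $\alpha_t$ at $v_{t-1}$ and $\gamma_t$ at $v_{t+1}$ are then $20/3$ and $-16/3$. For small $\eta$ we therefore have

$$|\alpha_t|\le7\quad(1\le t\le m),\qquad|\alpha_t+\gamma_{t-1}|\le\tfrac32\quad(2\le t\le m).$$

Put $\omega_t=-\Omega_{v_{t-1}v_t}$. Equation (1) gives

$$\Omega_{v_tv_t}=\alpha_t\omega_t+\gamma_t\omega_{t+1},\tag{6}$$

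where the last term is absent for $t=m$.

Let $A_s=\sum_{t=s}^m|\omega_t|$, and fix $1\le s<m$. The vertices $v_s,\dots,v_m$ induce a path. We can thus assign them signs $\pm1$ so that every cross term of the quadratic form of $\Omega$ is nonpositive. Positive semidefiniteness and the sum of (6) over $t\ge s$ yield

$$2A_{s+1}\le\sum_{t=s}^m\Omega_{v_tv_t}\le7|\omega_s|+\tfrac32A_{s+1}.$$

Hence $A_{s+1}\le14|\omega_s|$, and so $A_s\ge\frac{15}{14}A_{s+1}$. All chain vertices are followers, and (6) gives $7|\omega_m|\ge\Omega_{v_mv_m}$. Therefore

$$14\lambda_{\max}(\Omega_{ff})\ge14|\omega_1|\ge A_2\ge\left(\tfrac{15}{14}\right)^{m-2}|\omega_m|\ge\tfrac17\left(\tfrac{15}{14}\right)^{m-2}\lambda_{\min}(\Omega_{ff}).\qquad∎$$

**Remark 3.** By Lemma 1, the nonzero eigenvalues of an admissible $\Omega$ are those of $\Omega_{ff}^{1/2}(I+WW^T)\Omega_{ff}^{1/2}$. The ratio of the largest to the smallest is thus within a factor $1+\|W\|^2$ of $\kappa(\Omega)$. This factor is polynomial in $n$ in both constructions. Up to that factor, our lower bounds also hold for the leaderless condition number considered in [7].

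## V. Conclusion

The parent links created by the rank-one rule of [1] are unnecessary for stability, but they can decide whether convergence takes constant or exponential time. For symmetric stresses with prescribed parents and bounded distortion, the worst-case trade-off between extra links and conditioning is governed by depth-robustness. Exponential cost persists up to a budget of order $n/\log n$, and polynomial conditioning can require a linear budget. For intermediate budgets, Theorem 3(a) reduces the question to the function $\Delta$, which we do not evaluate further. It remains to determine the corresponding trade-off for separated agents with short links.

## Appendix A. Proof of Theorem 1(i) and (ii)

At $p^0$, every parent simplex is nondegenerate. All followers lie in the triangle of the first three leaders, so $\Lambda_v=1$ for anchors.

For $a_x$, the sum of the absolute barycentric coordinates is $19$ at $a_x$, $21$ at $b_x$, and $1$ at each child $c_e$. For $b_x$, it is $5$ at $b_x$ and $3$ at each child. For $c_e$, it is $5$ at $c_e$ and $1$ at its child. By continuity, the distortion is at most $22$ for small $\eta$. Each follower has at most three children. This proves (i).

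Let $B_0$ be the matrix $B$ at $p^0$, and let $g=B_0f$. For every anchor $o$ we have $f_o=g_o$. In a core with inputs $j_\pm$, name the anchors in the order of the construction table. Then

$$\begin{aligned}f_a&=g_a+10g_{o_0}-\tfrac92(f_{j_+}+f_{j_-}),\\ f_b&=g_b+3f_a-g_{o_1}-g_{o_2},\\ f_c&=g_c+3f_a-f_b-g_{o_3}=g_c-g_b+g_{o_1}+g_{o_2}-g_{o_3}.\end{aligned}$$

The dependence on $f_a$ cancels in the last line. Every input is an anchor or a vertex of type $c$. Hence each $f_v$ is a combination, with bounded coefficients, of entries of $g$ within distance four of $v$ in the follower graph.

That graph has maximum degree at most six. So $B_0$ and $B_0^{-1}$ have bounded absolute row and column sums, and therefore bounded spectral norms.

The matrix $B-B_0$ has at most three nonzero entries in each row and column, each of size $O(\eta)$. For small $\eta$, independent of $D$, we get $\|B_0^{-1}\|\,\|B-B_0\|\le\frac12$. Then $\|B^{-1}\|\le2\|B_0^{-1}\|$, and $\kappa(\Omega^\circ)=\|B\|^2\|B^{-1}\|^2=O(1)$. ∎

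## Appendix B. Proof of Theorem 4(ii)

We name vertices by their unperturbed positions. The wall is a sequence of unit squares, each sharing a side with its predecessor and adding two corners. Choose parents as follows.

- The fourth corner of the first square takes the leaders.
- In each later square, the first new corner takes the two shared corners and a third corner of the preceding square. The second new corner takes the other three corners of its own square.
- The upper support of $v_t$ takes $(3t,5),(3t+1,5),(3t,6)$. The lower support takes $(3t,-4),(3t+1,-4),(3t,-5)$.
- The vertex $v_0$ takes $(-1,0),(-1,1),(-2,1)$.
- For $t\ge1$, the vertex $v_t$ takes $v_{t-1}$ and its two supports.

All these edges are in the perception graph, so parent links have length at most $6.8$. The parent triangles are small perturbations of finitely many nondegenerate shapes, and degrees are bounded. Thus the distortion and $\|B\|$ are bounded.

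Let $g=Bf$, and extend $f$ by zero on the leaders. For a follower $z\notin\{v_1,\dots,v_m\}$, let $F_z$ be the affine interpolant of $f$ on $\mathcal P_z$. Then $f_z=F_z(p_z)+g_z$.

The set $\mathcal P_z$ consists of three corners of a unit square. Either it is the leader set, in which case $F_z=0$, or it lies in $\{w\}\cup\mathcal P_w$ for an earlier wall follower $w$. In the second case $|F_z-F_w|\le|g_w|$ on $\mathcal P_z$. The formation has diameter $O(n)$, so $|F_z-F_w|=O(n)|g_w|$ at all agents. Telescoping back to the leaders gives $|f_z|=O(n)\|g\|_1$.

For $t\ge1$, the unperturbed barycentric coordinates of $v_t$ are $\frac3{20},\frac8{20},\frac9{20}$, and they remain positive after perturbation. Hence

$$|f_{v_t}|\le|g_{v_t}|+\max_{j\in\mathcal P_{v_t}}|f_j|,$$

and the bound $O(n)\|g\|_1$ extends along the chain. It follows that $\|f\|_2=O(n^2)\|g\|_2$, and so $\kappa(\Omega^\circ)=O(n^4)$. ∎
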